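# Exponential Step Sizes Adapt to Higher Smoothness: The Exact Rate of SGD under a Lipschitz Third Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the $(\theta,\mu)$-Polyak–Łojasiewicz (PL) condition, $K$ steps of stochastic gradient descent (SGD) with exponential step sizes achieve the rate $K^{-1/(4\theta-1)}$, up to a logarithm, without knowledge of $\theta$. We show that the same schedule is polynomially faster on smoother objectives. If the third derivative is Lipschitz and the noise has a bounded fourth moment, the last iterate converges at the dimension-free rate $(\log K/K)^{\omega}$, where $\omega=1$ for $\theta<3/4$ and $\omega=8/(28\theta-9)$ for $\theta\ge 3/4$. No schedule with steps at most $1/L$ has a better exponent. For $\theta=1$, the sample complexity of SGD improves from $\varepsilon^{-3}$ to $\varepsilon^{-19/8}$, and no number of further derivatives brings it below $\varepsilon^{-7/3}$. The main tool is a Moreau-type envelope for nonnegative functions, which replaces the objective value in the usual Chung-type recursion.

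## 1. Introduction

Convergence proofs for stochastic methods under PL-type conditions usually end with a scalar recursion. Jiang, Li, Milzarek and Qiu (2024) generalized the lemma of Chung (1954) to solve such recursions for many step size rules at once. Under bounded variance, their recursion for $y_k=\mathbb E[f(x^k)-f^*]$ is

$$y_{k+1}\le y_k-c\,\alpha_k y_k^{2\theta}+C\alpha_k^{\tau},\tag{1}$$

with $\tau=2$ for SGD and $\tau=3$ for random reshuffling. One of their findings is the following.

> **Landscape Adaptivity (Informal; Jiang et al., 2024).** A single exponential schedule gives SGD the rate $(\log K/K)^{1/(4\theta-1)}$ for all $\theta\in[\frac12,1]$. The constant, polynomial and cosine rules reach this exponent after being tuned to $\theta$.

The value $\tau=2$ comes from charging all noise at the largest curvature of $f$. The resulting rate is optimal if only the gradient is Lipschitz (Masiha et al., 2026), but many objectives have more derivatives. The three tuned rules are calibrated to $\tau=2$, whereas the exponential rule passes through every scale. This leads to our question.

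> *Do exponential step sizes also adapt to higher smoothness of the landscape, and how much can plain SGD gain from it?*

### 1.1 Contributions

▶ **The Exact Rate.** We answer both parts for objectives with a Lipschitz third derivative.

> **Main Result (Informal Theorems 3.4, 3.6 and 3.7).** Let $\omega=1$ for $\theta<\frac34$ and $\omega=\frac{8}{28\theta-9}$ for $\theta\ge\frac34$. The best worst-case error of the last SGD iterate over all schedules is $\Theta(K^{-\omega})$. Exponential step sizes attain $O((\log K/K)^\omega)$ without tuning to $\theta$.

▶ **An Anchored Envelope.** Theorem 2.1 constructs a Lyapunov function that decreases along $-\nabla f$ and has small upper curvature. It yields a recursion of type (1) with $\tau=\frac{28\theta-1}{12\theta-1}$.

▶ **A Limit for All Orders of Smoothness.** For $\theta=1$, bounds on all derivatives cannot raise the exponent above $3/7$. This exceeds $8/19$ by only $1/133$. We leave that gap open.

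| Method | Lipschitz derivatives | $\theta\in[\frac12,\frac34)$ | $\theta\in[\frac34,1]$ | $\theta=1$ |
|---|---|---|---|---|
| SGD, existing (a) | first | $\frac1{4\theta-1}$ | $\frac1{4\theta-1}$ | $\frac13$ |
| Stochastic cubic Newton (b) | second | $\min\{\frac1{2\theta},\frac2{7\theta-2}\}$ | $\frac2{7\theta-2}$ | $\frac25$ |
| **SGD, ours, tight** (c) | first to third | $1$ | $\frac8{28\theta-9}$ | $\frac8{19}$ |

*Table 1: Exponent $e$ in the error $K^{-e}$ after $K$ samples, ignoring logarithms. (a) Fontaine et al. (2021), Fatkhullin et al. (2022), Jiang et al. (2024). (b) Masiha et al. (2022); this method also samples Hessians. (c) We assume four moments of the gradient noise, while (a) assumes two.*

### 1.2 Related Works

▶ **Step Sizes under PL-type Conditions.** Li et al. (2021) and Vaswani et al. (2022) analyze exponential step sizes for $\theta=\frac12$, and Jiang et al. (2024) treat general $\theta$. Masiha et al. (2026) prove the matching oracle lower bound for Lipschitz gradients, with the PL inequality imposed on the initial sublevel set.

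▶ **Higher Smoothness.** The closest earlier analysis of plain SGD is by Fang et al. (2019). With a Lipschitz Hessian and bounded noise, they find an $\varepsilon$-stationary average of iterates using $\tilde O(\varepsilon^{-7/2})$ samples. Drori and Shamir (2020) give lower bounds for stationarity.

Other works modify the method. Examples are cubic regularization (Masiha et al., 2022), implicit gradient transport (Fatkhullin et al., 2023) and multiple extrapolation (He, 2024). With a stronger oracle, variance reduction needs only $\varepsilon^{-2\theta}$ samples (Fatkhullin et al., 2022). Our lower bounds concern SGD and do not apply to these methods.

▶ **Origins of the Tools.** Using a Moreau envelope as a Lyapunov function for SGD is due to Davis and Drusvyatskiy (2019). We combine it with a cubic penalty (Nesterov and Polyak, 2006) and with the splitting of a reference Hessian by sign (Fang et al., 2019). Derivative bounds for nonnegative functions, as in Lemma A.1, go back to Fefferman and Phong (1978).

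## 2. An Anchored Envelope

In this section, $f:\mathbb R^n\to[0,\infty)$ is $C^3$, and $\nabla^3f$ is $1$-Lipschitz in operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *decomposition* of $x$ is a tuple $(a,P,u,d)$ with $x=a+d+u$ and $Pu=u$. Here $P$ is an orthogonal projection that commutes with $H:=\nabla^2f(a)$ and satisfies $HP\succeq0\succeq H(I-P)$. We call $a$ the anchor and write

$$w=a+d,\qquad Q=I-P,\qquad \|v\|_+^2=\langle HPv,v\rangle,\qquad |v|^2=\|v\|^2+\|v\|_+^2 .$$

Fix a large absolute constant $A\ge1$. For $\lambda,y>0$, define

$$\Gamma(y)=\frac{f(w)+\frac\lambda2\|u\|^2}{y}+\frac13\Big(\frac{A^2\|u\|^2+\|d\|^2}{y^{1/2}}+\frac{\|d\|_+^2}{100\,y}\Big)^{3/2},$$

$$V_\lambda(x)=\inf\{y>0:\ \Gamma(y)\le1\text{ for some decomposition of }x\}.$$

Taking $u=d=0$ shows that $V_\lambda\le f$. If $f(a)=0$, we may take $P=I$ and $d=0$, which gives

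$$V_\lambda(a+h)\le C(\lambda\|h\|^2+\|h\|^4).\tag{2}$$

This bound holds however large the Hessian is.

**Theorem 2.1 (Anchored Envelope).** *Let $x\in\mathbb R^n$, $\lambda>0$ and $V=V_\lambda(x)$. There is a vector $b$ with the following properties.*

*(a) $\langle b,\nabla f(x)\rangle\ge c\|b\|^2$.*

*(b) Either $\|b\|\ge cV^{3/4}$, or some point $z$ satisfies $f(z)\ge V/2$ and $\|\nabla f(z)\|\le C\|b\|$.*

*(c) For all $h\in\mathbb R^n$ and $\lambda'\ge\lambda$, we have $V_{\lambda'}(x+h)\le V+\langle b,h\rangle+CE$, where*

$$E=\big(V^{1/8}\|b\|^{1/2}+\lambda'\big)\|h\|^2+V^{1/4}\|h\|^3+\|h\|^4+\frac{\lambda'-\lambda}{\lambda^2}\|b\|^2 .$$

**Proof.** If $V=0$, then $f(x)=0$, and $b=0$ works by (2). Otherwise, the assumptions and claims are invariant under replacing $(f,x,\lambda)$ by $(\ell^{-4}f(\ell\,\cdot),x/\ell,\lambda/\ell^2)$. We may therefore assume $V=1$.

The decompositions of $x$ form a closed set on which $\Gamma(1)$ is continuous and coercive. Choose a minimizer. The minimum equals $1$, because $\Gamma$ is continuous in $y$ and $\Gamma(1)\le y^{3/2}\Gamma(y)$ for $y\ge1$. Put

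$$\delta^2=\|d\|^2+\tfrac1{100}\|d\|_+^2,\qquad s^2=A^2\|u\|^2+\delta^2 .$$

Then

$$f(w)+\tfrac\lambda2\|u\|^2+\tfrac13s^3=1,\qquad s\le\tfrac32,\qquad |d|\le10s,\qquad \|u\|\le s/A.\tag{3}$$

The constants in Steps 1–3 do not depend on $A$.

**Step 1: Consequences of nonnegativity.** Taylor expansion at $a$ gives

$$81f(a+d)-35f(a+3d)-4f(a-6d)=42f(a)-189H[d,d]+O(\|d\|^4).$$

Since $f\ge0$, (3) implies $f(a)\le C$. Let $T=\nabla^3f(a)$. Lemma A.1 gives $H\succeq-CI$ and

$$|T[v_1,v_2,v_3]|\le C\big(|v_1|\|v_2\|\|v_3\|+\|v_1\||v_2|\|v_3\|+\|v_1\|\|v_2\||v_3|\big).\tag{4}$$

Write $G=\nabla f(w)$ and $H_w=\nabla^2f(w)$. We have $H_w=H+T[d]+O(\|d\|^2)$, so $|H_w[v,v]-H[v,v]|\le Cs|v|\|v\|$. Consequently,

$$H_w[v,v]\ge\tfrac12|v|^2-C\|v\|^2,\qquad H_w[Qv,Qv]\le Cs\|v\|^2.\tag{5}$$

Since $\nabla^3f(w)=T+O(\|d\|)$, we also obtain

$$\big|f(w+v)-f(w)-\langle G,v\rangle-\tfrac12H_w[v,v]\big|\le C|v|\|v\|^2+\|v\|^4.\tag{6}$$

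**Step 2: Two optimality conditions.** Define

$$D=s\big(d+\tfrac1{100}HPd\big),\qquad b=G+D,\qquad X=\|b\|,\qquad \nu=\lambda+A^2s.$$

For every $v$, we have $|\langle D,v\rangle|\le s\delta(\|v\|+\frac1{10}\|v\|_+)$. Varying $(u,d)$ to $(u+e,d-e)$ with $Pe=e$ gives

$$Pb=\nu u,\qquad\text{and hence}\qquad \nu\|u\|\le X.\tag{7}$$

Next we move the anchor to $w$. Let $P'$ be an admissible projection for $H_w$, and put $u'=P'u$ and $d'=u-u'$. Then $(w,P',u',d')$ is a decomposition of $x$. Since $H_w[d',d']\le0$, (5) gives $|d'|\le C\|d'\|$. By (6),

$$f(w+d')\le f(w)+\langle G,d'\rangle+C\|d'\|^3 .$$

The new value $s'$ of $s$ satisfies $s'^2=A^2\|u\|^2-(A^2-1)\|d'\|^2$. Hence $s'^3\le A^3\|u\|^3-(A^2-1)^{3/2}\|d'\|^3$, and for large $A$ the last term absorbs the cubic error above. Minimality now yields

$$s\delta^2\le s^3-A^3\|u\|^3\le3\langle G,d'\rangle\le3X\|u\|+Cs\delta\|u\|.$$

We bound the last term by $\frac12s\delta^2+Cs\|u\|^2$ and use $s\|u\|\le X/A^2$. For large $A$, this proves the first of the inequalities

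$$s\delta^2\le7X\|u\|,\qquad s^2\le8X/A.\tag{8}$$

The second follows from the first, from $\|u\|\le s/A$, and from $A^2\|u\|^2\le As\|u\|\le X/A$. In particular,

$$|\langle G,v\rangle|\le CX|v|\quad\text{for all }v.\tag{9}$$

**Step 3: Proof of (a).** Put $Y=\sqrt\nu\,\|u\|_+$. By (7), $\langle b,Hu\rangle=Y^2$ and $\|b\|_+=\sqrt\nu\,Y$. Integrating the Hessian from $w$ to $x$ gives

$$\langle b,\nabla f(x)\rangle=X^2+Y^2-\langle D,b\rangle+T[d+\tfrac u2,u,b]+O(s^3X).$$

By (7) and (8), $\nu s^2\delta^2\le7sX^2\le11X^2$. Thus $|\langle D,b\rangle|\le s^2X+\frac13XY$.

By (4), the last two terms are bounded in absolute value by

$$C\big(s^2X+s\|u\|_+X+s\|u\|\sqrt\nu\,Y\big)\le C\big(s^2X+s\nu^{-1/2}XY\big).$$

Since $s\nu^{-1/2}\le\sqrt s/A$, we conclude from (8) that

$$\langle b,\nabla f(x)\rangle\ge X^2+Y^2-\tfrac13XY-\tfrac CA(X^2+XY)\ge\tfrac12X^2$$

for large $A$. We now fix $A$.

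**Step 4: Proof of (b).** By (5), (6), (9) and Young's inequality, there is $C_1$ such that

$$f(w+v)\ge f(w)-C_1X^2-C_1\|v\|^2\qquad\text{for }\|v\|\le1.$$

Let $z$ minimize $f(z)+(C_1+1)\|z-w\|^2$. Comparison with $w$ first gives $\|z-w\|\le1$, and then $\|z-w\|^2\le C_1X^2$. Therefore $\|\nabla f(z)\|\le CX$ and $f(z)\ge f(w)-CX^2$.

By (3), (7) and (8), we have $1-f(w)\le Xs+s^3\le CX^{3/2}$. Hence $f(z)\ge\frac12$ unless $X\ge c$.

**Step 5: Proof of (c).** We use the decomposition $(a,P,u+Ph,d+Qh)$ of $x+h$. Let $\phi=f(w)+\frac\lambda2\|u\|^2$. By (5)–(7), the first numerator in the new $\Gamma$, with parameter $\lambda'$, is at most

$$\phi_h:=\phi+\langle b_1,h\rangle+CE,\qquad b_1=QG+\lambda u.$$

By (7), $b=b_1+b_2$ with $b_2=s(A^2u+Qd)$.

Applying (5), (6) and $f\ge0$ to unit vectors in the range of $Q$ shows that $\|QG\|\le C$. Moreover, $\|QG\|\le CX$ by (9), $\lambda^2\|u\|^2\le2\lambda$ by (3), and $\|b_2\|^2\le Cs\le CX^{1/2}$. Together these give

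$$|\langle b_1,h\rangle|+|\langle b_2,h\rangle|\le C\sqrt E.\tag{10}$$

Put $R_h=A^2\|u+Ph\|^2+\|d+Qh\|^2$, $R_+=\|d\|_+^2/100$ and $s_h=(R_h+R_+)^{1/2}$. Then $|s_h-s|\le A\|h\|$. Since $\|d+Qh\|_+=\|d\|_+$, the new $\Gamma$ is at most

$$\Gamma_h(y)=\phi_h/y+\tfrac13\big(R_hy^{-1/2}+R_+y^{-1}\big)^{3/2}.$$

Suppose first that $E\le1$. The Hessian of $\frac13\|\cdot\|^3$ has norm $2\|\cdot\|$, so $\Gamma_h(1)\le1+\langle b,h\rangle+CE$. Furthermore,

$$-\Gamma_h'(1)=\phi_h+\tfrac14s_h(s_h^2+R_+)=m+O(\sqrt E),\qquad m:=\phi+\tfrac14s(s^2+R_+),$$

and $m\in[\frac34,\frac32]$ by (3). Since $|\Gamma_h''|\le C$ on $[\frac12,\frac32]$, we get

$$\Gamma_h(1+t)\le1+\langle b,h\rangle-mt+C(E+t^2)\qquad\text{for }|t|\le\tfrac12 .$$

Take $t=(\langle b,h\rangle+C_2E)/m$. By (10), we can choose $C_2$ large and then $c_2>0$ small so that $\Gamma_h(1+t)\le1$ whenever $E\le c_2$. In that case $V_{\lambda'}(x+h)\le1+t$.

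If $E>c_2$, then $\phi_h$, $s_h^4$ and $|\langle b,h\rangle|$ are all at most $CE$. For $y\ge1$ we have $\Gamma_h(y)\le\phi_h/y+s_h^3y^{-3/4}$, so $V_{\lambda'}(x+h)\le CE$.

In both cases (c) holds for $b/m$. This rescaling preserves (a) and (b). ∎

**Remark 2.2.** Noise in directions of positive curvature is absorbed by $u$, whose cost does not involve $H$. The remaining noise moves $w$ in directions where $f$ is almost concave. At level $V$, nonnegativity limits the third derivative in those directions to $O(V^{1/4})$. This produces the factor $V^{1/8}$ in (c).

## 3. Convergence Rates of SGD under a Lipschitz Third Derivative

We consider the iteration $x^{k+1}=x^k-\alpha_k(\nabla f(x^k)+\xi^k)$ for $0\le k<K$, with deterministic step sizes. We write $S_k=\sum_{j=k}^{K-1}\alpha_j$, and $\mathbb E_k$ for expectation conditional on the history up to $x^k$.

### 3.1 Assumptions and a Descent Property

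For $\theta>\frac12$, only constant functions have a Lipschitz gradient and satisfy $\|\nabla f\|^2\ge2\mu(f-f^*)^{2\theta}$ everywhere (Masiha et al., 2026, Theorem 2.1). We therefore weaken the inequality at large values. Let

$$\varphi(y)=y^{2\theta}\ \ (0\le y\le1),\qquad \varphi(y)=1+2\theta(y-1)\ \ (y\ge1).$$

This function is convex, $2$-Lipschitz, and comparable to $\min\{y^{2\theta},y\}$.

**Assumption 3.1.**

- **(A.1)** $\nabla f$ is $L$-Lipschitz and $\nabla^3f$ is $M$-Lipschitz.
- **(A.2)** $\mathbb E_k[\xi^k]=0$ and $\mathbb E_k\|\xi^k\|^4\le\sigma^4$.
- **(P)** $f^*=\inf f$ is finite and $\|\nabla f\|^2\ge2\mu\,\varphi(f-f^*)$, where $\theta\in[\frac12,1]$ and $\mu>0$.

In the upper bounds, constants may depend on $L,M,\mu,\sigma,\theta$, on $f(x^0)-f^*$, and on fixed schedule parameters. They never depend on $K$ or the dimension. In the proofs we normalize $f^*=0$ and $M=1$, which changes only these constants.

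For $\theta\in[\frac34,1]$, set

$$\kappa=\frac{12\theta-1}8,\qquad \tau=\frac{28\theta-1}{12\theta-1},\qquad \omega=\frac8{28\theta-9}.$$

Then $\kappa\ge1$, $\tau\le\frac52$, $\kappa(\tau-1)=2\theta$ and $1/\omega=\kappa+2\theta-1$.

**Lemma 3.2 (Descent Property).** *Let Assumption 3.1 hold with $\theta\ge\frac34$, and let $\alpha_k\in(0,1/L]$. There are numbers $y_k\ge0$ with $y_0\le C$ and $\mathbb E[f(x^K)-f^*]\le Cy_K$ such that*

$$y_{k+1}\le y_k-c\,\alpha_k\varphi(y_k)+C\alpha_k^\tau+C\frac{\alpha_k^2}{1+S_k}.\tag{11}$$

**Proof.** Let $\lambda_k=(1/L+c_0S_k)^{-1}$, with $c_0\in(0,1]$ to be chosen. Then $\lambda_k\le\lambda_{k+1}\le2\lambda_k$ and $(\lambda_{k+1}-\lambda_k)/\lambda_k^2\le2c_0\alpha_k$. Define

$$f_k=f(x^k),\quad V_k=V_{\lambda_k}(x^k),\quad W_k=\min\{V_k,1\}+f_k^2,\quad y_k=\mathbb EW_k .$$

Theorem 2.1(c) shows that $V_\lambda$ is upper semicontinuous, and hence measurable.

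Smoothness and nonnegativity give $\|\nabla f\|^2\le2Lf$, and thus $f(w+u)\le2f(w)+L\|u\|^2$. Since $\lambda_K=L$, we obtain $f_K\le2V_K$ and hence $f_K\le2W_K$. The same inequalities show that $\|\nabla f(x^k)\|\le C$ whenever $V_k<1$.

Suppose that $V_k<1$, and let $b$ be given by Theorem 2.1. Part (b) and (P) imply $\|b\|\ge cV_k^\theta$. Parts (a) and (c) give

$$\mathbb E_kV_{k+1}\le V_k-(c-Cc_0)\alpha_k\|b\|^2+C\alpha_k^2\Big(\|b\|^{\frac{4\theta+1}{8\theta}}+\lambda_k+\alpha_k\Big).$$

We fix $c_0$ small and apply Young's inequality with the conjugate exponents $\frac{16\theta}{4\theta+1}$ and $\frac{16\theta}{12\theta-1}=\tau-1$. This yields

$$\mathbb E_kV_{k+1}\le V_k-c\,\alpha_k\varphi(V_k)+C\alpha_k^\tau+C\alpha_k^2/(1+S_k).\tag{12}$$

The term $f_k^2$ controls large values. For any value of $V_k$, smoothness gives

$$0\le f_{k+1}\le m_k-\alpha_k(1-L\alpha_k)\langle\nabla f(x^k),\xi^k\rangle+\tfrac L2\alpha_k^2\|\xi^k\|^2,$$

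where $m_k=f_k-\frac{\alpha_k}2\|\nabla f(x^k)\|^2\in[0,f_k]$. Squaring and using (A.2) and (P), we get

$$\begin{aligned}\mathbb E_kf_{k+1}^2&\le f_k^2-\mu\alpha_kf_k\varphi(f_k)+C\alpha_k^2f_k+C\alpha_k^4\\&\le f_k^2-c\,\alpha_k\varphi(f_k^2)+C\alpha_k^{5/2}.\end{aligned}\tag{13}$$

The second line uses Young's inequality, $y\varphi(y)\ge\min\{y^3,y^2\}$ and $y\varphi(y)\ge c\varphi(y^2)$.

If $V_k<1$, we add (12) and (13). If $V_k\ge1$, the truncated term in $W_k$ cannot increase and $W_k\le2f_k^2$, so (13) suffices. In both cases the negative terms are at most $-c\alpha_k\varphi(W_k)$. Jensen's inequality now gives (11). ∎

The last term in (11) is familiar from last-iterate bounds in convex optimization; see Liu and Zhou (2024).

### 3.2 Solving the Main Recursion

Following Jiang et al. (2024), we replace the nonlinear term by a linear minorant.

**Lemma 3.3.** *In the setting of Lemma 3.2, let $\varepsilon\in(0,1]$ and $B=\varepsilon^{1-2\theta}$. Suppose that, for fixed $C_0>0$ and $r\in(0,1]$,*

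$$S_0\ge B/C_0,\qquad \alpha_k\le C_0\,\varepsilon^\kappa\Big(\frac{1+S_k}B\Big)^r\quad\text{for all }k<K.$$

*Then $\mathbb E[f(x^K)-f^*]\le C\varepsilon$.*

**Proof.** Let $n_k$ be the sum of the last two terms in (11). Decrease $c$ so that the maps $\Phi_k(y)=y-c\alpha_k\varphi(y)$ are nondecreasing. They are concave and vanish at $0$, so they are subadditive. By induction, $y_k\le z_k+e_k$, where

$$z_0=y_0,\quad z_{k+1}=\Phi_k(z_k),\qquad e_0=0,\quad e_{k+1}=\Phi_k(e_k)+n_k .$$

On $[0,y_0]$ we have $\varphi(z)\ge cz^{2\theta}$. Convexity of $z\mapsto z^{1-2\theta}$ then gives $z_{k+1}^{1-2\theta}\ge z_k^{1-2\theta}+c\alpha_k$ as long as the sequence is positive. Hence $z_K\le CS_0^{-1/(2\theta-1)}\le C\varepsilon$.

Next, $\varphi(e)\ge(e-\varepsilon)/B$, which implies

$$e_K\le\varepsilon+\sum_kn_k\exp(-cS_{k+1}/B).$$

With $t_k=(1+S_k)/B$, the hypothesis gives

$$n_k\le C\big(B\varepsilon^{\kappa(\tau-1)}t_k^{r(\tau-1)}+\varepsilon^\kappa t_k^{r-1}\big)(t_k-t_{k+1}).$$

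Here $B\varepsilon^{\kappa(\tau-1)}=\varepsilon$ and $\varepsilon^\kappa\le\varepsilon$. Both $t_k/t_{k+1}$ and $t_k-S_{k+1}/B$ are bounded. The sum is therefore at most

$$C\varepsilon\int_0^\infty\big(t^{r(\tau-1)}+t^{r-1}\big)e^{-ct}\,dt\le C\varepsilon.\qquad∎$$

### 3.3 Exponential and Cosine Step Sizes

We use the parametrizations of Jiang et al. (2024):

$$\alpha_k=\alpha\gamma^k\ \text{ with }\ \gamma=(\beta/K)^{p/K},\qquad\qquad \alpha_k=\alpha\Big[\frac{1+\cos(k\pi/K)}2\Big]^p .$$

**Theorem 3.4 (Rates for $\theta\ge\frac34$).** *Let Assumption 3.1 hold with $\theta\in[\frac34,1]$.*

*(a) For exponential step sizes with fixed $\alpha\in(0,1/L]$, $\beta>0$ and $p\ge1$, and for $K\ge\max\{3,2\beta\}$,*

$$\mathbb E[f(x^K)-f^*]\le C\Big(\frac{\log K}K\Big)^{\frac8{28\theta-9}}.$$

*(b) For cosine step sizes with fixed $p>0$ and $\alpha=K^{-\kappa\omega}/L$,*

$$\mathbb E[f(x^K)-f^*]\le CK^{-\frac8{28\theta-9}}.$$

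**Proof.** (a) We have $\alpha_k=(1-\gamma)S_k+\alpha(\beta/K)^p$ and $1-\gamma\le C\log K/K$. Hence $\alpha_k\le C(1+S_k)\log K/K$ and $S_0\ge cK/\log K$. For $\varepsilon=(\log K/K)^\omega$, we have $\varepsilon^\kappa/B=\log K/K$. Lemma 3.3 applies with $r=1$.

(b) Since $1+\cos(k\pi/K)\asymp(1-k/K)^2$, we have $S_k\asymp\alpha K(1-k/K)^{2p+1}$. Thus $\alpha_k\le C\alpha(S_k/(\alpha K))^r$ with $r=\frac{2p}{2p+1}$. For $\varepsilon=K^{-\omega}$, we have $\alpha\asymp\varepsilon^\kappa$ and $\alpha K\asymp B$, so Lemma 3.3 applies again. ∎

Below $\theta=\frac34$, the PL exponent itself improves. Local statements of this kind are due to Rebjock and Boumal (2025, Remark 2.21 and Appendix B). We need a version with a uniform constant, which is proved in Appendix B.

**Lemma 3.5.** *If (A.1) and (P) hold with $\theta<\frac34$, then $\|\nabla f\|^2\ge2\mu'(f-f^*)$ everywhere, for some $\mu'>0$ depending only on $L,M,\mu,\theta$.*

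**Theorem 3.6 (Rates for $\theta<\frac34$).** *Let Assumption 3.1 hold with $\theta\in[\frac12,\frac34)$. The schedule of Theorem 3.4(a) gives $\mathbb E[f(x^K)-f^*]\le C\log K/K$. A tuned polynomial schedule gives $C/K$.*

**Proof.** Jiang et al. (2024, Section 3) prove these two bounds under the classical PL inequality, for $L$-smooth functions and unbiased noise of bounded variance. Lemma 3.5 supplies that inequality. ∎

The order $1/K$ is optimal already for $f(x)=x^2/2$ with $x^0=1$ and independent $\pm1$ noise. Indeed, $v_k=\mathbb E(x^k)^2$ satisfies $v_{k+1}=(1-\alpha_k)^2v_k+\alpha_k^2\ge v_k/(1+v_k)$, so $v_K\ge1/(K+1)$.

### 3.4 Lower Bounds for Arbitrary Step Sizes

Define the effective horizon $K_*=\min\{K,\ 2\max_{k<K}S_k/\alpha_k\}$.

**Theorem 3.7 (Lower Bounds).** *There are absolute constants $L\ge1$ and $M,\mu,c>0$ such that the following holds for every $K\ge1$ and all $\alpha_0,\dots,\alpha_{K-1}\in(0,1]$.*

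*(a) For each $\theta\in[\frac34,1]$, some instance of Assumption 3.1 with $\|\xi^k\|\le1$ and $f(x^0)-f^*\le1$ satisfies*

$$\mathbb E[f(x^K)-f^*]\ge c\max\big\{K_*^{-\omega},\ (1+S_0)^{-\frac1{2\theta-1}}\big\}.$$

*(b) For $\theta=1$, some instance of the same kind satisfies $\mathbb E[f(x^K)-f^*]\ge cK^{-3/7}$ and $\sup\|\nabla^jf\|\le C_j$ for every $j\ge2$. The constants $C_j$ depend only on $j$.*

The proof is in Appendix C. Since $K_*\le K$, the rate in Theorem 3.4(b) is optimal. For exponential step sizes, $K_*\le2/(1-\gamma)\le CK/\log K$. Theorem 3.4(a) is therefore tight for that schedule, including its logarithm.

The instances may have dimension growing with $K$. Their noise depends on the schedule and the past, as (A.2) permits. We make no lower-bound claim for a fixed objective or for isotropic noise.

### 3.5 Smoothness Adaptivity of Exponential Step Sizes

The parameters in Theorem 3.4(a) are admissible in the analysis of Jiang et al. (2024) and use only $L$ and $K$. The improvement thus requires no change to the method.

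Their tuned constant, cosine and polynomial rules do not share this property. Each has $S_0=\tilde O(K^{(2\theta-1)/(4\theta-1)})$. For $\theta\ge\frac34$, Theorem 3.7(a) shows that their worst-case error remains $\tilde\Omega(K^{-1/(4\theta-1)})$ under Assumption 3.1. On this class, the untuned exponential rule is polynomially faster than all three.

## Appendix A. Preparatory Lemmas

**Lemma A.1.** *Let $f$ be as in Section 2, with $f(a)\le C_0$. Then $H\succeq-CI$ and (4) hold, with $C$ depending only on $C_0$.*

**Proof.** For a unit vector $v$, let $g_j$ be the $j$th derivative of $t\mapsto f(a+tv)$ at $0$. Since $f(a\pm tv)\ge0$,

$$|g_1t+g_3t^3/6|\le C_0+g_2t^2/2+t^4/24.$$

Taking $t=1$ gives $g_2\ge-C$. Put $m=(1+\max\{g_2,0\})^{1/2}\le|v|$. The choices $t=1/m$ and $t=2m$ give

$$|g_1+g_3/(6m^2)|\le Cm,\qquad |g_1+\tfrac23g_3m^2|\le Cm^3 .$$

Subtracting yields $|g_3|\le Cm$. Hence $|T[v,v,v]|\le C|v|\|v\|^2$ for all $v$. Polarization for unit vectors $v_1,v_2,v_3$, followed by homogeneity, gives (4). ∎

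**Lemma A.2 (Steering).** *Let $R>0$, and let $\delta_1,\dots,\delta_J\ge0$ satisfy $\sum_j\delta_j^2\ge32R^2$. Consider $z_0=0$ and $z_j=(1-\pi_j)z_{j-1}+\zeta_j$. Assume that the $\pi_j$ are predictable, and that they are nonnegative with $\sum_j\pi_j\le\frac14$ as long as the process stays in $[-R,R]$.*

*There are conditionally symmetric $\zeta_j$ with $|\zeta_j|\le\delta_j$ that keep the process in $[-R,R]$ and make it hit $R$ with probability at least $\frac14$. After such a hit, all $\zeta_j$ vanish.*

**Proof.** If some $\delta_j\ge R$, use a single jump $\pm R$ at that step. Otherwise, take

$$\zeta_j=\pm\min\{\delta_j,\ R-|(1-\pi_j)z_{j-1}|\}$$

with fair signs until $|z_j|=R$, and zero afterwards. Let $J'$ be this hitting time, or $J$ if there is no hit.

Expanding $z_j^2$ gives $\mathbb E\sum_{j\le J'}\zeta_j^2\le R^2+R^2/2$. A step with $|\zeta_j|<\delta_j$ produces a hit with probability at least $\frac12$, so the expected number of such steps up to $J'$ is at most $2$. Hence $\mathbb E\sum_{j\le J'}\delta_j^2\le4R^2$, and the probability $p_0$ of no hit is at most $\frac18$.

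Let $p_\pm$ be the probabilities of hitting $\pm R$. Since $\mathbb Ez_{J'}\ge-R/4$, we have

$$-\tfrac14\le p_+-p_-+p_0=2p_++2p_0-1.$$

Thus $p_+\ge\frac14$. ∎

## Appendix B. Proof of Lemma 3.5

We start with Łojasiewicz's length argument. Along gradient flow in $\{0<f\le1\}$, (P) gives $\frac{d}{dt}f^{1-\theta}\le-c\|\dot x\|$. Therefore minimizers exist, and the distance $D$ to the set of minimizers satisfies

$$D(x)\le Cf(x)^{1-\theta}\qquad\text{whenever }f(x)\le1.\tag{14}$$

Fix a small constant $t_0>0$. If $D(x)>t_0$, then $f(x)\ge c$, and the claim at $x$ follows from (P).

Now let $0<d=D(x)\le t_0$. Write $x=x^*+dv$, where $x^*$ is a nearest minimizer, and put $\rho(t)=D(x^*+tv)/t$. For $t\le1$, let $y^*$ be a minimizer nearest to $x^*+2tv$. Then $\|y^*-x^*\|\le4t$.

Both $f$ and $\nabla f$ vanish at $x^*$ and $y^*$. Cubic Hermite interpolation therefore bounds $f$ at their midpoint by $(4t)^4/384\le t^4$. This midpoint is at distance $t\rho(2t)$ from $x^*+tv$. By (14),

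$$\rho(t)\le\rho(2t)+Ct^{3-4\theta}.$$

Choose $t_1=2^jd\in(t_0/2,t_0]$. Since $\rho(d)=1$ and $\theta<\frac34$, summation gives $\rho(t_1)\ge\frac12$ for small $t_0$. Let $g(t)=f(x^*+tv)$. Applying (14) again gives $g(t_1)\ge ct_1^{1/(1-\theta)}\ge17t_1^4$, after decreasing $t_0$.

Put $g_j=g^{(j)}(0)$. The polynomial $g_2t^2/2+g_3t^3/6+t^4/24$ majorizes $g\ge0$. Hence $g_3^2\le3g_2$ and $g(t)\le g_2t^2+t^4/12$. It follows that $g_2\ge16t_1^2\ge16d^2$. Therefore

$$g'(d)\ge g_2d-\tfrac12\sqrt{3g_2}\,d^2-\tfrac16d^3\ge\tfrac12g_2d,\qquad g(d)\le2g_2d^2 .$$

We conclude that $\|\nabla f(x)\|^2\ge g_2f(x)/8\ge t_0^2f(x)/2$. ∎

## Appendix C. Derivations for the Lower Bounds

Both instances use points $x=(t,z)\in\mathbb R\times\mathbb R^N$. The noise lifts the coordinates $z_i$, one at a time, to critical points of higher value. The slowly moving coordinate $t$ supplies the PL inequality. All constants in this appendix are absolute.

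### C.1 A Common Template

**Lemma C.1.** *Let $R>0$, $\Delta\ge1$ and $\mathcal B=(-\infty,0]\times[-R,R]^N$. Suppose that $\nabla f(0)=0$ and that, on $\mathcal B$,*

$$0\le\partial_tf\le G_0,\qquad \partial_{z_i}f=\pi_i(t,z)\,z_i,\qquad 0\le\pi_i\le\frac1{8\Delta},$$

*with $\pi_i=0$ when $z_i=R$. Let $\alpha_k\in(0,1]$, and assume that*

$$S_0\le2N\Delta\qquad\text{or}\qquad K_*\le\frac{N\Delta^2}{64R^2}.$$

*Then there are $x^0\in\{0,(0,R\mathbf 1)\}$ and unbiased noise of norm at most $1$ such that the iterates stay in $\mathcal B$ and*

$$t^K\ge-2N\Delta G_0,\qquad \mathbb E\,\#\{i:z_i^K=R\}\ge N/8 .$$

**Proof.** Noise-free steps preserve $\mathcal B$ and fix every coordinate $z_i\in\{0,R\}$. If $S_0\le2N\Delta$, start at $(0,R\mathbf 1)$ and use no noise.

Otherwise, working backwards from $K$, form $N$ consecutive blocks of steps, each with step sum in $[\Delta,2\Delta]$. Call a block *good* if $\sum\alpha_k^2\ge32R^2$ on it. At least $N/2$ blocks are good:

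- If $K_*=K$, this follows because each bad block has more than $\Delta^2/(32R^2)$ steps, by Cauchy–Schwarz.
- If $K_*<K$, then $\alpha_k^2\ge2\alpha_kS_k/K_*\ge(S_k^2-S_{k+1}^2)/K_*$. The $i$th block from the end therefore has $\sum\alpha_k^2\ge i\Delta^2/K_*$, and it is good for $i\ge N/2$.

Start at $0$. During block $i$, if it is good, steer coordinate $i$ by Lemma A.2, with the step sizes as the $\delta_j$. The lemma applies because $\sum\alpha_k\pi_i\le\frac14$ on the block. Use no other noise.

Each good block leaves its coordinate at $R$ with probability at least $\frac14$. The coordinate $t$ moves only during the $N$ blocks, which gives the bound on $t^K$. ∎

### C.2 Proof of Theorem 3.7(a)

For small $\varepsilon>0$, put

$$\ell=\varepsilon^{1/4},\qquad \rho=\varepsilon^{1-\theta}\in[\ell,1],\qquad N=\lceil(\rho/\ell)^{3/2}\rceil,\qquad r=N^{-1/3}.$$

Let $\eta$ vanish on $(-\infty,0]$, with $\eta'(0)=0$ and $\eta''(t)=t^2/(1+t^2)$ for $t\ge0$. Then $\eta$ is convex and $\eta'''$ is Lipschitz. For $t\ge0$,

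$$\eta(t)\asymp\min\{t^4,t^2\},\qquad \eta'^2\asymp\min\{\eta^{3/2},\eta\},\qquad \eta'(t)\le t.$$

Fix smooth cutoffs $\chi,\chi_0:\mathbb R\to[0,1]$. We require $\chi=1$ on $[-5,5]$ and $\chi=0$ outside $[-6,6]$. We require $\chi_0=1$ on $(-\infty,0]$, $\chi_0=0$ on $[20,\infty)$, and $|\chi_0'|\le\frac1{12}$. Define

$$\Lambda(v)=\sum_{i=1}^N(3rv_i^2-2v_i^3),\qquad q(v)=\chi(\|v\|_4^4)\,\chi(\Lambda(v))\,\Lambda(v),$$

$$f(t,z)=\underbrace{\varepsilon\,\eta\big(t/\rho+\chi_0(t/\rho)\,q(z/\ell)\big)}_{f_1}+\underbrace{\eta(t-20\rho)}_{f_2}.$$

Then $f\ge0=f(0)$.

**Smoothness.** On $\{\|v\|_4^4\le6\}$, we have

$$\|\nabla\Lambda\|^2\le C\big(r^2\sqrt N\,\|v\|_4^2+\|v\|_4^4\big)\le C.$$

The gradient of $\|v\|_4^4$ is bounded there as well. The higher derivatives of both functions are diagonal tensors with bounded entries. Thus $|q|\le6$, and the first four derivatives of $q$ are bounded independently of $N$.

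For $t\le20\rho$, the argument of $\eta$ in $f_1$ is bounded above. For $t\ge20\rho$, it equals $t/\rho$. Since $\rho\ge\ell$, the $j$th derivative of $f_1$ is bounded by $C\varepsilon\ell^{-j}\le C$ for $j=2,3,4$, in the Lipschitz sense when $j=4$. The term $f_2$ obeys the same absolute bounds, so (A.1) holds.

**The PL inequality.** The argument of $\eta$ in $f_1$ has $t$-derivative at least $1/(2\rho)$. Hence $\partial_tf_1$ and $\partial_tf_2$ are nonnegative. We always have $(\partial_tf_2)^2\ge c\varphi(f_2)$.

For $t\le40\rho$, we have $f_1\le C\varepsilon$, and so

$$(\partial_tf_1)^2\ge c\,\varepsilon^{2\theta}(f_1/\varepsilon)^{3/2}\ge c\,\varphi(f_1).$$

For $t\ge40\rho$, we have $f_1\le\varepsilon t^2/\rho^2\le\rho^2t^2\le Cf_2$. In both cases (P) follows.

**The dynamics.** Set $R=\ell r$ and $\Delta=1/(500r\ell^2)$, which is at least $1$ for small $\varepsilon$. On $\mathcal B$, we have $\|z/\ell\|_4^4\le1$ and $\Lambda(z/\ell)\in[0,5]$. Thus $f=\varepsilon\eta(t/\rho+\Lambda(z/\ell))$ there, with $\eta'\le5$. The gradient conditions of Lemma C.1 hold with

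$$G_0=5\varepsilon/\rho,\qquad \pi_i=6\ell^2\eta'\cdot(r-z_i/\ell)\le60r\ell^2 .$$

Since $(\rho/\ell)^2\le r^{-4}\le2^{4/3}(\rho/\ell)^2$, we obtain

$$2N\Delta\ge\frac{\varepsilon^{1-2\theta}}{250},\qquad \frac{N\Delta^2}{64R^2}=c\,r^{-7}\ell^{-6}\ge c\,\varepsilon^{-1/\omega},\qquad \frac{2N\Delta G_0}\rho\le\frac{2^{4/3}}{50}<\frac1{16}.$$

Choose $\varepsilon=c_0\max\{K_*^{-\omega},(1+S_0)^{-1/(2\theta-1)}\}$ with $c_0$ small. Then Lemma C.1 applies, and $f(x^0)\le\varepsilon\eta(1)\le1$.

Each coordinate at $R$ contributes $1/N$ to $\Lambda$, and all other contributions are nonnegative. Jensen's inequality gives $\mathbb Ef(x^K)\ge\varepsilon\,\eta(\frac18-\frac1{16})=c\,\varepsilon$. ∎

### C.3 Proof of Theorem 3.7(b)

Let $N\ge10$ and $R=1/N$. Choose a smooth nondecreasing function $\psi$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Now let $\eta$ be smooth and convex, with $\eta=0$ on $(-\infty,0]$ and $\eta''=1$ on $[1,\infty)$. Define

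$$\Lambda(z)=\sum_{i=1}^Nz_i^2(2R-z_i)^2,\qquad f(t,z)=\frac{\psi(\Lambda(z))}{1+e^{-t}}+\eta(t).$$

Again $f\ge0=f(0)$. On $\{\Lambda\le2\}$, we have $\|\nabla\Lambda\|^2\le C\Lambda$, and the higher derivatives of $\Lambda$ are diagonal with bounded entries. Hence $\|\nabla^jf\|\le C_j$ for all $j\ge2$.

For $t\le2$, convexity gives $\eta'\ge\eta/2$, so $\partial_tf\ge cf$. For $t\ge2$, we have $\partial_tf\ge t/2$ and $f\le Ct^2$. Thus (P) holds with $\theta=1$.

On $\mathcal B$, we have $\Lambda\le9R^3\le1$ and

$$\pi_i=\frac{4(R-z_i)(2R-z_i)}{1+e^{-t}}\le12R^2 .$$

We may therefore take $\Delta=N^2/100$ and $G_0=9R^3$ in Lemma C.1. These satisfy $2N\Delta G_0\le1$ and $N\Delta^2/(64R^2)=cN^7$. Choose $N=\lceil CK^{1/7}\rceil$ with $C$ large. Then the lemma applies, $f(x^0)\le1$, and

$$\mathbb Ef(x^K)\ge\frac{NR^4}{8(1+e)}\ge cK^{-3/7}.\qquad∎$$
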